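# The Exact Worst-Case Price of Net-Additive Uncertainty in Robust MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many robust Model Predictive Control (MPC) designs replace parametric uncertainty by a net-additive disturbance that is bounded separately at each prediction step. We determine the worst-case loss caused by this replacement when the bounding sets and the feedback policy are chosen optimally. The setting is linear systems of arbitrary dimension, with convex constraints and time-varying uncertainty in a polytope that has the nominal value in its interior. For every such polytope and every horizon $N$, a scalar recursion of linear programs gives the largest fraction of a tolerable uncertainty that can always be certified. This fraction is $2^{1/N}-1$ for a symmetric interval, and no polytope does better. It is $(n^{1/N}-1)/(n-1)$ for a centered simplex with $n$ vertices. For $q$ independent symmetric intervals, with $N$ fixed and $q\to\infty$, it is asymptotic to $\sqrt{\ln^{(N-1)}(q)/q}$, where the logarithm is iterated $N-1$ times. Above this fraction, the feasible region can be an arbitrarily small part of the exact one, even with an adaptive horizon and an exact terminal set for any stabilizing linear gain.

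## I. Introduction

For a linear system with polytopic uncertainty, robust constraint satisfaction over a finite horizon can be decided exactly on a scenario tree [2]. Since the tree grows exponentially with the horizon, practical designs simplify the uncertainty. A common choice is to merge the model error and the disturbance into one additive term, bound that term, and apply a method for additive disturbances such as [3].

Bujarbaruah, Rosolia, Stürz and Borrelli [1] showed that this choice can work well. They combine a global norm bound on the net-additive term with an exact terminal set and an adaptive horizon. On a numerical example they recover about 98% of the region of attraction (ROA) of a tube MPC. Later designs optimize the bounds online [4] and pass the additive term through an optimized causal filter [5], [6]. The evidence for the low conservatism of these designs is numerical. It leaves open how much loss would remain after every possible improvement of the bounds and the policy.

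In this paper we compute that loss. Suppose that some controller solves the exact $N$-step problem for a time-varying uncertainty in a polytope $\Theta$, with $0\in\operatorname{int}\Theta$. We ask for the largest factor $\gamma_N(\Theta)$ such that a net-additive design can always handle $\gamma_N\Theta$. Our contributions are:

- We determine $\gamma_N(\Theta)$ for all $N$ and $\Theta$, and evaluate it for centered simplices, for long horizons, and for high-dimensional cubes. It always satisfies $\gamma_N\le 2^{1/N}-1$. Thus the horizon of one, which [1] treats exactly, is the only horizon without a worst-case loss.
- For every $\gamma\in(\gamma_N,1]$ we construct a system that meets the assumptions of [1] and whose exact ROA is the whole constraint set. All net-additive designs for $\gamma\Theta$, over all horizons and stabilizing linear terminal gains, together cover an arbitrarily small part of it. If $\Theta$ is symmetric or a centered simplex, this includes filter-based designs with box-shaped sets, such as [5].
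- When the exact problem is solved by an affine policy, we find the sharp fraction in closed form. It depends on $\Theta$ only through its asymmetry.

The positive results concern the existence of bounds and policies, and we do not claim that these are tractable. The systems in the second item have dimension exponential in $N$.

The constant $2^{1/N}-1$ is known as the Boolean radius. Defant, Mastyło and Pérez [7, Theorem 2.1] proved that it is the largest $\gamma$ with $\sum_S|\hat f(S)|\gamma^{|S|}\le\|f\|_\infty$ for all real functions $f$ on $\{\pm1\}^N$. Their theorem suggested our one-parameter case, and our scalar example realizes the product on which their extremal function is built. Convex interpolation on a scenario tree is taken from [2]. Losses from decoupling uncertainty have been studied across constraints in [8] and for dynamic risk measures in [9], and asymmetry governs the bounds for adaptive optimization in [10]. The additional feature here is that the decoupled sets must cover an uncertainty that depends on the trajectories they generate.

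### Notation

The Minkowski sum is $\oplus$, and $\mathbb B$ is the unit ball of $\|\cdot\|=\|\cdot\|_\infty$. Nodes of the scenario tree are words $h$ over $\{1,\dots,n\}$. A word has length $|h|$ and children $hi$, and the root is $\varnothing$. We set $L_0(q)=q$ and $L_{j+1}(q)=\max\{1,\ln L_j(q)\}$.

## II. Problem Formulation

Let $\Theta\subset\mathbb R^q$ be a polytope with vertices $v_1,\dots,v_n$ and $0\in\operatorname{int}\Theta$. Consider

$$x_{k+1}=\bar Ax_k+\bar Bu_k+\tilde w_k, \tag{1}$$

$$\tilde w_k=E(x_k,u_k)\,\delta_k,\qquad \delta_k\in\Theta, \tag{2}$$

where the matrix $E(x,u)$ is affine in $(x,u)$. This covers the term $\tilde w=\Delta_Ax+\Delta_Bu+w$ of [1], with $\delta$ collecting the coordinates of $(\Delta_A,\Delta_B,w)$. Scaling $\Theta$ then scales all three components. The constraints are

$$x_k\in\mathcal X,\quad u_k\in\mathcal U\quad(0\le k<N),\qquad x_N\in\mathcal X_f, \tag{3}$$

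with convex sets $\mathcal U$ and $\mathcal X_f\subseteq\mathcal X$. We call these data an *instance over* $\Theta$. The state and input dimensions are arbitrary.

For a given $x_0$, a *policy* is a sequence of arbitrary maps $u_k=\pi_k(\tilde w_0,\dots,\tilde w_{k-1})$. By (1), this is the same as state feedback with memory. A policy *solves the exact problem* if (1)–(2) satisfy (3) for all $\delta_0,\dots,\delta_{N-1}\in\Theta$. Let $\mathcal C_N$ be the set of initial states that have such a policy. We ask:

- **(A)** How much of $\Theta$ can a net-additive design always certify from $\mathcal C_N$?
- **(B)** Can an adaptive horizon, a different terminal gain or a filter raise this amount?
- **(C)** What changes if an affine policy solves the exact problem?

**Approach Insight.** An exact solution supplies a tree of feasible states, which a controller can follow by maintaining weights on the nodes. Under a net-additive bound, a node at its *smallest* weight must absorb the uncertainty that it produces at its *largest* weight. The ratio of these two weights is the only quantity that has to be propagated. A system whose inputs are the weights themselves shows that no other strategy does better.

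## III. Net-Additive Designs

### A. Lumped Certificates

**Definition 1.** Let $\gamma\in(0,1]$. A *lumped certificate* for $x_0$, of horizon $N$ and level $\gamma$, consists of a policy and nonempty sets $W_0,\dots,W_{N-1}$ with the following property. For every sequence with $\tilde w_k\in W_k$, the trajectory of (1) satisfies (3) and

$$\gamma E(x_k,u_k)\Theta\subseteq W_k,\qquad 0\le k<N. \tag{4}$$

By induction, such a certificate proves that the policy is safe for $\gamma\Theta$. The design in [1] uses $W_0=E(x_0,u_0)\Theta$ at horizon one. At longer horizons it uses a norm ball that bounds (2) over $\mathcal X\times\mathcal U$. Definition 1 also admits sets of any shape that are optimized jointly with a nonlinear policy.

**Definition 2.** The *certifiable fraction* $\gamma_N(\Theta)$ is the supremum of the levels $\gamma$ such that, in every instance over $\Theta$, every $x_0\in\mathcal C_N$ has a lumped certificate of horizon $N$ and level $\gamma$.

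### B. Filtered Certificates

A *filtered certificate* is defined as in Definition 1, with $W_k$ replaced throughout by

$$c_k(\tilde w_0,\dots,\tilde w_{k-1})+W_k .$$

Here $c_k$ is an arbitrary function and $W_k$ is an axis-aligned box. The design in [5] writes $\tilde w_k=p_k+\sum_{j\le k}\Sigma_{kj}\bar w_j$, with $\bar w_j\in\mathbb B$ and positive diagonal matrices $\Sigma_{kk}$. It therefore produces filtered certificates, as does the box case of [6].

We call $\Theta$ *balanced* if the origin is the only point fixed by all linear maps of $\Theta$ onto itself. Symmetric polytopes and simplices with centroid zero are balanced.

**Remark 1.** Our bounds do not cover the general polytopic sets of [6]. If both the shifts and the shapes are unrestricted, there is no loss to bound. Indeed, the choice $c_k=-\bar Ax_k-\bar Bu_k$ and $W_k=\mathcal C_{N-k-1}$, with $\mathcal C_0=\mathcal X_f$, reproduces the exact problem.

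### C. Terminal Sets

For a system with additive disturbance set $\mathbb W$, we call a closed set $\mathcal X_f\subseteq\mathcal X$ a *linear terminal set* if some gain $K$ makes $\bar A+\bar BK$ Schur stable and satisfies

$$K\mathcal X_f\subseteq\mathcal U,\qquad(\bar A+\bar BK)\mathcal X_f\oplus\mathbb W\subseteq\mathcal X_f. \tag{5}$$

This includes the maximal robust positive invariant set used in [1], for every gain allowed there.

### D. A One-Step Map

Write $\hat v_i=(1,v_i)$. For $r\in[0,1]$ and $\mu\in\mathbb R^n_{\ge0}$, define

$$Z_r(\mu)=\Big\{\sum_ip_i\hat v_i:\ r\mu_i\le p_i\le\mu_i\Big\},$$

$$\Phi_\gamma(r)=\min\big\{s\in[0,1]:\ [s,1]\times\gamma\Theta\subseteq Z_r(\mu)\text{ for some }\mu\ge0\big\}. \tag{6}$$

Only the $2n$ points $(s,\gamma v_j)$ and $(1,\gamma v_j)$ need to be checked, so (6) is a linear program. We set $\Phi_\gamma(r)=\infty$ if it is infeasible or if $r=\infty$. The map is nondecreasing in $r$ and in $\gamma$. Its iterates are

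$$\rho_0(\gamma)=0,\qquad\rho_{j+1}(\gamma)=\Phi_\gamma(\rho_j(\gamma)). \tag{7}$$

Every $(a,\xi)\in Z_0(\mu)$ has $\xi\in a\Theta$, and $Z_0(\mathbf 1)$ contains all such points with $0\le a\le1$. Hence $\rho_1=\gamma$.

## IV. Guarantees and Limits

### A. Arbitrary Policies

The first two theorems answer (A) and (B).

**Theorem 1.** If $\rho_N(\gamma)\le1$, then in every instance over $\Theta$, every $x_0\in\mathcal C_N$ has a lumped certificate of horizon $N$ and level $\gamma$ whose sets are polytopes. Otherwise, in some instance, some $x_0\in\mathcal C_N$ has no lumped certificate of this horizon and level. Consequently,

$$\gamma_N(\Theta)=\sup\{\gamma\in(0,1]:\rho_N(\gamma)\le1\}.$$

*Proof.* See Appendix A.

**Theorem 2.** Let $N\ge2$ and $\eta\in(0,1)$. Suppose that $\rho_N(\gamma)=\infty$, as is the case for all $\gamma\in(\gamma_N(\Theta),1]$. Then there is a system

$$x^+=\bar Ax+(\bar B+\Delta_B(\delta))u+w,\qquad\delta\in\Theta,\quad w\in\mathbb W,$$

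with the properties below. It has $O(qn^{N-1})$ states, $\bar A$ is stable, $\Delta_B$ is linear in $\delta$, and $\mathcal X,\mathcal U,\mathbb W$ are polytopes with the origin in their interiors.

1. Some gain $K_0$ makes the closed-loop matrix nilpotent and independent of $\delta$. Every state in $\mathcal X$ can be steered in $N$ steps into the maximal robust positive invariant set of $K_0$, within the constraints and for all sequences $\delta_k\in\Theta$, $w_k\in\mathbb W$.
2. One set $\mathcal R\subset\mathcal X$ with $\operatorname{vol}\mathcal R\le\eta\operatorname{vol}\mathcal X$ contains every state that has a lumped certificate of level $\gamma$, for any horizon and any linear terminal set. This holds even if the certificate ignores $w$, that is, if (4) is imposed with $E(x,u)\delta=\Delta_B(\delta)u$. For horizons of at least $N$, the terminal set may be any subset of $\mathcal X$.
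3. If $\Theta$ is balanced, statement 2 also holds for filtered certificates.

*Proof.* See Appendix B.

**Remark 2.** In [1] the unknown matrices are constant. Statement 1 covers constant $\delta$ as a special case, so the negative result applies to that model too. The positive half of Theorem 1 requires exact feasibility for time-varying $\delta$.

### B. Affine Policies

Let $\alpha\ge1$ be the least number with $-\Theta\subseteq\alpha\Theta$, and put

$$\bar\gamma_N=\frac{(1+\alpha)^{1/N}-1}{\alpha}.$$

Concavity of $t\mapsto(1+t)^{1/N}$ gives $\bar\gamma_N\le2^{1/N}-1$, with equality when $\Theta$ is symmetric. The next theorem answers (C).

**Theorem 3.** If a policy that is affine in $(\tilde w_0,\dots,\tilde w_{k-1})$ solves the exact problem, then the same policy has a lumped certificate of level $\bar\gamma_N$. This level is best possible for every $\Theta$ and $N$, already for a system with one state and no control. In particular,

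$$\gamma_N(\Theta)\le\bar\gamma_N\le2^{1/N}-1 .$$

*Proof.* See Appendix C.

### C. Values of the Certifiable Fraction

**Theorem 4.**

1. If $\sum_iv_i=0$, then $\gamma_N(\Theta)\ge\dfrac{n^{1/N}-1}{n-1}$, with equality when $\Theta$ is a simplex.
2. For every fixed $\Theta$, $\ \lim_{N\to\infty}N\gamma_N(\Theta)=\dfrac{\ln(1+\alpha)}{\alpha}$.
3. For all $N$ and $q$,
$$\gamma_N([-1,1]^q)\le\sqrt{L_{N-1}(q)/q}.$$
For fixed $N$, the ratio of the two sides tends to one as $q\to\infty$.

*Proof.* See Appendix D.

**Remark 3.** For the cube, $\bar\gamma_N$ does not depend on $q$. The decay with $q$ therefore comes from instances that need nonlinear feedback. In the system of Theorem 2, such feedback concentrates the input on a few channels, and only those channels produce uncertainty at the next step. A net-additive set has to cover every channel that might have been selected.

## V. Numerical Illustration

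### A. Size of the Loss

Table I evaluates statement 1 of Theorem 4. At the horizon $N=5$ used in [1], no uncertainty polytope admits a guarantee as large as 15%.

**Table I.** The fraction $\gamma_N$ for a centered simplex with $n$ vertices.

| Horizon | $n=2$ | $n=4$ | $n=16$ |
|---|---|---|---|
| $N=1$ | 1 | 1 | 1 |
| $N=2$ | 0.414 | 0.333 | 0.200 |
| $N=3$ | 0.260 | 0.196 | 0.101 |
| $N=4$ | 0.189 | 0.138 | 0.067 |
| $N=5$ | 0.149 | 0.107 | 0.049 |

### B. Comparison with [1] and [5]

For $N=2$ and $\Theta=[-1,1]$, the system of Theorem 2 has 11 states, 4 inputs and one uncertain parameter. We describe its mechanism with the small tolerances of Appendix B set to zero.

An initial value $b>0$ produces a state $(b,\xi)$, where $\xi$ can be any number with $|\xi|\le\gamma b$. The constraints then force two inputs $u_\pm=(b\pm\xi)/2$. Each input produces a state $(u_\pm,\delta u_\pm)$, whose second entry must not exceed the first in magnitude. The true system always meets this condition. A lumped certificate must meet it with the smallest value of $u_+$ in the first entry and the largest in the second. This requires $\gamma(1+\gamma)\le1-\gamma$, or $\gamma\le\sqrt2-1$.

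With suitable tolerances, the designs of [1] and [5] are thus feasible on less than 1% of the exact ROA, for every horizon and linear terminal set. This remains true if they are designed for only 42% of the parametric uncertainty.

## VI. Conclusions

We found the exact worst-case fraction of a time-varying polytopic uncertainty that stagewise net-additive bounds can certify. Better sets, nonlinear policies, adaptive horizons and other linear terminal gains do not raise it. For balanced polytopes, filters with box-shaped sets do not raise it either. These worst-case limits are consistent with good performance on particular plants, such as the one in [1]. We have not determined the fraction for arbitrary policies under a prescribed bound on the state dimension.

## Appendix

### A. Proof of Theorem 1

**Case 1: $\rho_N\le1$.** Fix a policy that solves the exact problem from $x_0$. Let $x^h$ and $u^h$ be its state and input after the vertex sequence $h$, and put $E^h=E(x^h,u^h)$. These states and inputs satisfy (3), and

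$$x^{hi}=\bar Ax^h+\bar Bu^h+E^hv_i. \tag{8}$$

Put $r_k=\rho_{N-k}\in[0,1]$. By (6) there are vectors $\mu^k\ge0$ with

$$[r_k,1]\times\gamma\Theta\subseteq Z_{r_{k+1}}(\mu^k),\qquad 0\le k<N. \tag{9}$$

Define $M_\varnothing=1$, $M_{hi}=M_h\mu_i^{|h|}$, and

$$W_k=\bigoplus_{|h|=k}\gamma M_hE^h\Theta .$$

The new policy maintains weights $(p_h)_{|h|=k}$ with

$$r_kM_h\le p_h\le M_h,\qquad\sum_hp_h=1,\qquad x_k=\sum_hp_hx^h. \tag{10}$$

It starts from $p_\varnothing=1$ and applies $u_k=\sum_hp_hu^h$.

On observing $\tilde w_k\in W_k$, it selects points $\xi_h\in\gamma\Theta$ with $\tilde w_k=\sum_hM_hE^h\xi_h$. By (9), scaled by $M_h$, it can then select $p_{hi}\in[r_{k+1}M_{hi},M_{hi}]$ with

$$\sum_ip_{hi}\hat v_i=(p_h,\ M_h\xi_h).$$

Fixing a rule for both selections makes this a causal policy. The new weights sum to one, and (8) gives

$$\sum_{h,i}p_{hi}x^{hi}=\bar Ax_k+\bar Bu_k+\sum_hM_hE^h\xi_h=x_{k+1}.$$

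So (10) persists, and (3) follows by convexity. Since $E$ is affine,

$$\gamma E(x_k,u_k)\delta=\sum_hE^h(\gamma p_h\delta).$$

For $\delta\in\Theta$ we have $p_h\delta\in M_h\Theta$, because $0\le p_h\le M_h$ and $0\in\Theta$. This proves (4).

**Case 2: $\rho_N=\infty$.** Then $N\ge2$, since $\rho_1=\gamma$. Take the system of Appendix B with $w=0$ and with the terminal set $\mathcal S$ defined there. It is an instance over $\Theta$ with $\mathcal C_N=\mathcal X$, and no state in $\mathcal X\setminus\mathcal R$ has a certificate. Appendix B uses only the hypothesis $\rho_N=\infty$. ∎

### B. Proof of Theorem 2

We first show that shifts do not help in (6).

**Lemma 1.** Let $\Theta$ be balanced and $s\in[0,1]$. Suppose that for each $a\in\{s,1\}$ there is a vector $c_a$ with $\{a\}\times(c_a+\gamma\Theta)\subseteq Z_r(\mu)$. Then $[s,1]\times\gamma\Theta\subseteq Z_r(\bar\mu)$, where $\bar\mu$ is the average of $\mu$ over the linear symmetries of $\Theta$.

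*Proof.* The symmetries form a finite group that permutes the vertices. Applying a symmetry $T$ gives $(a,Tc_a+\gamma\delta)\in Z_r(T\mu)$ for all $\delta\in\Theta$, where $T\mu$ is the correspondingly permuted vector. Average the representing weights over $T$. The average of $Tc_a$ is fixed by the group, so it is zero. Hence $(a,\gamma\delta)\in Z_r(\bar\mu)$, and convexity completes the proof. ∎

**The system.** Fix $\epsilon\in(0,1/2]$. The states are:

- scalars $b$, $e_*$ and $z$;
- vectors $y_h\in\mathbb R^{1+q}$ for $|h|\le N-1$;
- vectors $e_h\in\mathbb R^{1+q}$ for $|h|\le N-2$.

The inputs are scalars $\nu$ and $u_h$, $|h|\le N-1$. In this proof, time is written in parentheses. Before $w$ is added, the dynamics are

$$b^+=0,\qquad e_*^+=b-u_\varnothing,\qquad z^+=\epsilon z+\nu,$$

$$y_h^+=u_h\,(1,\delta),\qquad e_h^+=y_h-\sum_iu_{hi}\hat v_i .$$

The eigenvalues of $\bar A$ are $0$ and $\epsilon$. The set $\mathbb W$ is the centered box with half-width $1$ in the coordinate $z$ and $\epsilon$ in all others. With $Y=\operatorname{conv}(0,\hat v_1,\dots,\hat v_n)$ and $\bar z=2\epsilon^{-N-1}$, the constraints are

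$$b,\,u_h\in[-\epsilon,1],\qquad|e_*|,\,\|e_h\|\le2\epsilon,\qquad y_h\in Y\oplus\epsilon\mathbb B,$$

$$z\in[-1,\bar z],\qquad|\nu|\le2 .$$

**Statement 1.** Let $K_0$ be the gain $u_h=0$, $\nu=-\epsilon z$. Its closed-loop matrix is nilpotent and does not depend on $\delta$. By inspection, the set

$$\mathcal S=\{x\in\mathcal X:\ |b|\le\epsilon,\ \ z\le2/\epsilon,\ \ \|y_h\|\le\epsilon\text{ for }|h|\le N-2\}$$

is robustly invariant under $K_0$, and $K_0\mathcal S\subseteq\mathcal U$. To reach $\mathcal S$, use the following feedback.

- Set $\nu=-\min\{\epsilon z,2\}$.
- Set $u_\varnothing=b$ if $b>\epsilon$, and $u_\varnothing=0$ otherwise.
- For $|h|\le N-2$, choose $u_{hi}\ge0$ with $\sum_iu_{hi}\le1$ and $\|y_h-\sum_iu_{hi}\hat v_i\|\le\epsilon$. Choose them all zero if $\|y_h\|\le\epsilon$.

Since $u_h(1,\delta)\in Y$ and $-1\le z^+\le\max\{\epsilon z,1\}$, this feedback respects all constraints and keeps $\mathcal X$ invariant. It gives $z(N)\le2/\epsilon$, and $|b(k)|\le\epsilon$ for $k\ge1$. Induction on $|h|$ shows that $u_h(k)=0$ for $k\ge|h|+1$ and $\|y_h(k)\|\le\epsilon$ for $k\ge|h|+2$. Thus $x(N)\in\mathcal S$.

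**Statements 2 and 3.** Consider a certificate of level $\gamma$ and horizon $N'$. A *history* is an initial segment of a disturbance sequence that the certificate admits. By (4) with $\delta=0$, every history of length less than $N'$ can be continued by $\tilde w=0$.

**Case 1: $N'<N$.** The linear terminal set is nonempty and closed. Stability and (5) therefore give $0\in\mathcal X_f$, and then $\mathbb W\subseteq\mathcal X_f$.

Under its gain $K$, the quantity $\epsilon z+\nu$ is a linear function of the state. This function is nonnegative on $\mathcal X_f$, since $z^+\ge-1$ must hold when the disturbance in $z$ equals $-1$. As $\mathcal X_f$ is a neighborhood of the origin, the function vanishes identically. The input constraint now gives $z\le2/\epsilon$ on $\mathcal X_f$.

Along the zero history, $z(N')\ge\epsilon^{N'}z(0)-4$. Hence

$$z(0)\le\epsilon^{-(N-1)}(2/\epsilon+4)\le2\epsilon\bar z. \tag{11}$$

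**Case 2: $N'\ge N$.** We claim that, for all sufficiently small $\epsilon$, every such certificate has

$$b(0)<\eta/2. \tag{12}$$

Suppose instead that certificates with $b(0)\ge\eta/2$ exist along a sequence $\epsilon\to0$. The constraint on $e_*(1)$, with $\tilde w_0=0$, gives $u_\varnothing(0)\ge\eta/2-2\epsilon$.

For $|h|\le N-1$, let $m_h$ and $M_h$ be the infimum and supremum of $u_h(|h|)$ over all histories. For $|h|=N$, set $m_h=0$ and $M_h=1$. For $|h|\le N-1$, put

$$Q_h=\bigoplus_i\,[m_{hi},M_{hi}]\,\hat v_i .$$

Along every history, with $k=|h|$,

$$y_h(k+1)\in Q_h\oplus2\epsilon\mathbb B. \tag{13}$$

For $k=N-1$ this follows from the state constraint and $Y\subseteq Q_h$. For $k\le N-2$, continue the history by $\tilde w_{k+1}=0$ and use the constraint on $e_h(k+2)$.

Now take two histories $H,H'$ of length $k$, on which $u_h(k)$ equals $a$ and $a'$. Let $E'$ be the value of $E$ at time $k$ on $H'$, and let $\delta\in\Theta$.

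- *Lumped certificate.* By (4), $\gamma E'\delta\in W_k$. Appending this disturbance to $H$ gives $y_h(k+1)=(a,\gamma a'\delta)$.
- *Filtered certificate.* The box $c_k(H)+W_k$ contains both $0$ and $c_k(H)-c_k(H')+\gamma E'\delta$. It therefore contains the vector that agrees with the latter on the last $q$ coordinates of $y_h$ and is zero elsewhere. Appending that vector to $H$ gives $y_h(k+1)=(a,c+\gamma a'\delta)$, where $c$ does not depend on $\delta$.

By (13) with $\delta=0$, the shifts $c$ are uniformly bounded. Let $a'$ tend to $M_h$ and let $a$ tend to either endpoint. Then let $\epsilon\to0$ along a subsequence on which the finitely many endpoints and shifts converge. Keeping the same notation for the limits, we have $0\le m_h\le M_h\le1$, $m_\varnothing=M_\varnothing>0$, and

$$\{a\}\times(c_{h,a}+\gamma M_h\Theta)\subseteq Q_h,\qquad a\in\{m_h,M_h\}. \tag{14}$$

In the lumped case all $c_{h,a}$ are zero.

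We prove by backward induction that

$$M_h>0\quad\Longrightarrow\quad m_h/M_h\ge\rho_{N-|h|}. \tag{15}$$

This is clear for $|h|=N$. Let $|h|<N$ and $M_h>0$, and put $r=\rho_{N-|h|-1}$. By (14), some child has $M_{hi}>0$, so the induction hypothesis gives $r\le1$. It also gives $Q_h\subseteq M_hZ_r(\mu)$ with $\mu_i=M_{hi}/M_h$. Divide (14) by $M_h$. Using convexity in the lumped case and Lemma 1 in the filtered case, we find that $s=m_h/M_h$ is feasible in (6). This proves (15).

At the root, (15) reads $\rho_N\le1$, contrary to the hypothesis. This proves (12).

**Volume.** By (11) and (12), all certified states lie in

$$\mathcal R=\{x\in\mathcal X:\ b<\eta/2\ \text{ or }\ z\le2\epsilon\bar z\}.$$

Since $\mathcal X$ is a product set, the relative volume of $\mathcal R$ is at most $(\eta/2+\epsilon)+3\epsilon$. It remains to choose $\epsilon\le\eta/8$ small enough for (12). ∎

### C. Proof of Theorem 3

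**The certificate.** Write a disturbance history as $\omega=(1,\tilde w_0,\dots,\tilde w_{k-1})$. Under an affine policy, $x_k$, $u_k$ and $E(x_k,u_k)$ are linear functions of $\omega$. Denote the last of these by $E_k(\omega)$.

Let $\mathcal K_k$ be the convex cone generated by the histories of the true system (1)–(2). By linearity,

$$\omega\in\mathcal K_k,\ \ \delta\in\Theta\quad\Longrightarrow\quad(\omega,E_k(\omega)\delta)\in\mathcal K_{k+1}. \tag{16}$$

With $\gamma=\bar\gamma_N$, define the convex sets

$$R_0=\{1\},\qquad W_k=\operatorname{conv}\{\gamma E_k(\omega)\delta:\omega\in R_k,\ \delta\in\Theta\},\qquad R_{k+1}=R_k\times W_k .$$

Then (4) holds by construction. Put $r_k=((1+\alpha\gamma)^{N-k}-1)/\alpha$, so that

$$r_0=1,\qquad r_N=0,\qquad r_k=\gamma+(1+\alpha\gamma)r_{k+1}.$$

We show by induction that

$$R_k\subseteq\mathcal K_k\qquad\text{and}\qquad\omega-r_k\omega'\in\mathcal K_k\ \text{ for all }\omega,\omega'\in R_k. \tag{17}$$

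This holds for $k=0$. Assume it for $k$ and write $r=r_{k+1}$. Take $\omega^1,\dots,\omega^4\in R_k$ and $\delta,\delta'\in\Theta$. The point

$$\bar\omega=(\gamma\omega^2+r\omega^3+r\alpha\gamma\,\omega^4)/r_k$$

lies in $R_k$, and

$$\begin{aligned}
&\big(\omega^1,\gamma E_k(\omega^2)\delta\big)-r\big(\omega^3,\gamma E_k(\omega^4)\delta'\big)\\
&\quad=(\omega^1-r_k\bar\omega,\,0)+\gamma\big(\omega^2,E_k(\omega^2)\delta\big)+r\alpha\gamma\big(\omega^4,E_k(\omega^4)(-\delta'/\alpha)\big).
\end{aligned}$$

Since $0$ and $-\delta'/\alpha$ belong to $\Theta$, all three terms lie in $\mathcal K_{k+1}$ by (16) and (17). Taking convex combinations gives the second part of (17) for $k+1$. The first part follows by taking $\omega=\omega'$, because $r<1$.

Every point of $R_N$ thus lies in $\mathcal K_N$ and has first coordinate one. It is therefore a convex combination of true histories, and (3) follows.

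**Sharpness.** In terms of support functions,

$$\alpha=\max_{\ell\ne0}\frac{\max_\Theta\ell}{\max_\Theta(-\ell)},$$

where $\ell$ ranges over linear functionals. So some $\ell$ has $\ell(\Theta)=[-1,\alpha]$. Consider

$$x_{k+1}=x_k+\ell(\delta_k)x_k,\qquad x_0=1,\qquad\mathcal X=\mathcal X_f=[0,(1+\alpha)^N].$$

The exact problem is feasible. Given a lumped certificate of level $\gamma$, let $m_k$ and $M_k$ be the infimum and supremum of $x_k$ over its histories. By (4), $W_k$ contains $\alpha\gamma x$ and $-\gamma x$ for every attainable value $x$ of $x_k$. Hence

$$M_{k+1}\ge(1+\alpha\gamma)M_k,\qquad m_{k+1}\le m_k-\gamma M_k .$$

It follows that $0\le m_N\le1-((1+\alpha\gamma)^N-1)/\alpha$, which gives $\gamma\le\bar\gamma_N$. ∎

### D. Proof of Theorem 4

**Statement 1.** The point $(a,\gamma v_j)$ equals $\sum_ip_i\hat v_i$ with $p_i=(a-\gamma)/n+\gamma\mathbf 1_{i=j}$. For $a\in[s,1]$, these weights lie between $(s-\gamma)/n$ and $(1+(n-1)\gamma)/n$. Therefore

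$$\Phi_\gamma(r)\le\gamma+(1+(n-1)\gamma)r$$

whenever the right side is at most one. For $\gamma=(n^{1/N}-1)/(n-1)$, induction gives $\rho_j\le(n^{j/N}-1)/(n-1)$ for $j\le N$, so $\rho_N\le1$.

For a simplex, $-v_j/(n-1)$ is the centroid of the facet opposite $v_j$. Thus $\alpha=n-1$, and Theorem 3 gives the reverse inequality.

**Statement 2.** The upper limit follows from Theorem 3. For the lower limit, choose a strictly positive probability vector $\lambda$ with $\sum_i\lambda_iv_i=0$. Suppose that

$$s:=\gamma+(1+\alpha\gamma)r\le1-\alpha\gamma/\min_i\lambda_i. \tag{18}$$

Put $\mu=(1+\alpha\gamma)\lambda$. Then $r\mu=(s-\gamma)\lambda$ and $\mu_i-r\mu_i\ge\alpha\gamma\ge\gamma$.

For $\delta\in\Theta$, let $p$ and $p'$ be probability vectors on the vertices with means $\delta$ and $-\delta/\alpha$. The weights $r\mu+\gamma p$ and $\mu-\alpha\gamma p'$ both lie between $r\mu$ and $\mu$. They represent $(s,\gamma\delta)$ and $(1,\gamma\delta)$, respectively. Hence $\Phi_\gamma(r)\le s$.

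Now take $\gamma=c/N$ with $0<c<\ln(1+\alpha)/\alpha$. Starting from zero, the first $N$ iterates of $r\mapsto\gamma+(1+\alpha\gamma)r$ are at most $(e^{\alpha c}-1)/\alpha<1$. For large $N$, condition (18) therefore holds at every step, and $\rho_N\le1$.

**Statement 3, upper bound.** Let $\mathbb E$ denote the uniform average over $\zeta\in\{\pm1\}^q$. Put $S=q^{-1/2}\sum_l\zeta_l$ and $\tau=\gamma\sqrt q$, and abbreviate $L_j=L_j(q)$.

Suppose that $r>0$ and $s=\Phi_\gamma(r)\le1$. Note that $s\ge\gamma>0$. By Lemma 1 we may take all entries of $\mu$ equal to some value $\kappa2^{-q}$. The weights that represent $(s,\gamma\mathbf 1)$ then define a function $f:\{\pm1\}^q\to[r\kappa,\kappa]$ with $\mathbb Ef=s$ and $\mathbb E[fS]=\tau$.

Since $s\ge r\kappa$, the density $f/s$ is at most $1/r$. Jensen's inequality and $\mathbb Ee^{tS}\le e^{t^2/2}$ give

$$t\tau/s\le\ln\mathbb E\big[(f/s)e^{tS}\big]\le\ln(1/r)+t^2/2 .$$

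Taking $t=\tau/s$ yields

$$\tau^2/s^2\le\ln(1/r^2). \tag{19}$$

Assume $\rho_N\le1$. If $\tau<1$, then $\tau^2\le L_{N-1}$ trivially. Otherwise put $\beta_j=\tau^2/\rho_j^2$ for $1\le j\le N$. Then $\beta_1=q$, and (19) gives $\beta_{j+1}\le\ln\beta_j$. Thus $\tau^2\le\beta_N\le L_{N-1}$.

**Statement 3, lower bound.** For $N=1$ both sides equal one, so let $N\ge2$.

We first construct a bounded density under which $S$ has a large mean. For $2<\sigma<\sqrt q$, let $g_0=\prod_l(1+\sigma\zeta_l/\sqrt q)$. Under this density, $S$ has mean $\sigma$ and variance at most one. Condition on the event $|S-\sigma|\le2$, which has probability at least $3/4$, and call the resulting density $g$. It is invariant under permutations of the coordinates. The inequality $\ln(1+t)\le t-t^2/2+t^3/3$ gives $\ln g_0\le\sigma S-\sigma^2/2+\sigma^3/(3\sqrt q)$. Hence

$$\mathbb E[gS]\ge\sigma-2,\qquad g\le D:=\tfrac43\exp\Big(\frac{\sigma^2}2+2\sigma+\frac{\sigma^3}{3\sqrt q}\Big). \tag{20}$$

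Fix $\theta\in(0,1)$ and set

$$\gamma=\theta^2\sqrt{L_{N-1}/q},\qquad s_j=\sqrt{L_{N-1}/L_{j-1}}\quad(1\le j\le N).$$

Then $\rho_1=\gamma\le s_1\le\dots\le s_N=1$. It suffices to prove that $\Phi_\gamma(s_j)\le s_{j+1}$ for $1\le j<N$ and all large $q$.

Write $r=s_j$ and $s=s_{j+1}$, and take $\sigma=\theta\sqrt{L_j}+2$. As $q\to\infty$, we have $L_j\to\infty$ and $L_j=\ln L_{j-1}\le\ln q$. Hence $\sigma<\sqrt q$ eventually, and

$$\ln D=\big(\theta^2/2+o(1)\big)L_j,\qquad s/r=e^{L_j/2}/\sqrt{L_j}.$$

So $2Dr\le(1-\theta)s$ for large $q$.

For $a\in[s,1]$, define $f_a=a-\theta s+\theta sg$. Its values lie in $[(1-\theta)s,\,2D]\subseteq[2Dr,\,2D]$. By (20),

$$\mathbb Ef_a=a,\qquad\mathbb E[f_aS]\ge\theta^2s\sqrt{L_j}=\gamma\sqrt q .$$

Let all entries of $\mu$ equal $2D\,2^{-q}$. By permutation invariance, the weights $2^{-q}f_a$ represent a point $(a,\gamma'\mathbf 1)\in Z_r(\mu)$ with $\gamma'\ge\gamma$. The set $Z_r(\mu)$ is convex and invariant under sign changes of its last $q$ coordinates. It therefore contains $\{a\}\times\gamma[-1,1]^q$, which proves $\Phi_\gamma(r)\le s$.

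Thus $\rho_N\le1$, and $\gamma_N\ge\theta^2\sqrt{L_{N-1}/q}$ for all large $q$. Letting $\theta\to1$ completes the proof. ∎
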